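# From passive to active partial knowledge: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In differential privacy with partial knowledge, a passive attacker observes part of the database, while an active attacker chooses that part. The two notions are known to differ, but the known separation disappears once the mechanism is changed on a few unlikely databases. We ask when the gap survives such changes.

Take $n$ independent records from a fixed distribution, with every record value having probability at least $1/\mathrm{poly}(n)$. Take a mechanism that is $(\varepsilon,\delta)$-private against passive attackers who see everything except the target and any $m$ other records, where $\varepsilon$ is constant and $\ln^2 n\ll\ln(1/\delta)\ll m\ll n$. We prove a sharp threshold at
$$k^*=\frac nm\ln\frac1\delta .$$
For any fixed $c>0$, every such mechanism can be made private against attackers who choose $(1-c)k^*$ records and know no others. It suffices to withhold the output with vanishing probability. The parameter $\varepsilon$ is unchanged, and the new $\delta$ tends to zero. With $(1+c)k^*$ chosen records this fails: there is a passively private function of fair bits that no actively private mechanism computes with vanishing error. The rule for withholding the output depends on the distribution, and is not claimed to be efficient.

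## 1 Introduction

Suppose that an exact statistic is computed over the users of an online service. An analysis shows that it is safe against an attacker who has seen almost all of the records. Then a different attacker appears. She has seen nothing, but can open accounts and fill them with data of her choice. Does the analysis say anything about her?

Desfontaines, Mohammadi, Krahmer and Basin [DMKB19] formalized these two attackers, as *passive* and *active partial knowledge differential privacy* (PPKDP and APKDP). They showed that the definitions coincide when $\delta=0$, and for a class of mechanisms they call $\Theta$-reducible. They separated the definitions using a thresholded count, which an active attacker can push over its threshold.

That mechanism only misbehaves on databases that almost never occur naturally. If it stayed silent on those, it would be actively private and just as useful. So the example leaves open whether assuming a passive attacker lets us publish anything more. How far can the equivalence results of [DMKB19] be extended, if a mechanism may be *repaired* on rare inputs?

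### 1.1 Approach and contributions

All our results concern independent records with a fixed distribution over a finite domain. The answer depends on the *coverage* $p$: the probability with which a passive attacker can guess a set containing the records that the active attacker uses.

First, we give a lower bound. For any two families of attackers, after adding $O(\log(n/p))$ records accessible to both, there is a function of fair bits that is $(0,2p)$-PPKDP and cannot be repaired (Theorem 1).

Second, we show that when $\delta$ is sufficiently far below $p$, every mechanism can be repaired (Theorem 2). The repair never perturbs a released value. It only withholds the output occasionally.

Third, we show that these bounds match, including the leading constant, when attackers are limited only by their number of records. In the range stated in the abstract, the threshold is $(n/m)\ln(1/\delta)$ chosen records (Theorem 3). Without repair, $\log_2(1/\delta)$ chosen records can be enough to break privacy.

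Fourth, we treat passive attackers who know every record but the target. Here, every $(\varepsilon,\delta)$-PPKDP mechanism is within distance $n\delta/\lambda$ of a pure $2\varepsilon$-differentially private one, where $\lambda$ is the smallest probability of a record value (Theorem 4).

### 1.2 Related work

Privacy from the attacker's uncertainty was studied in [Dua09, BBG+11, BGKS13]. The closest work is [DMKB19], which compares the two attackers on a fixed mechanism. We know of no earlier result that converts arbitrary passively private mechanisms into actively private ones when privacy relies on hidden records.

With no hidden records, PPKDP is an average-case form of differential privacy, like that of [HRW13]. Such notions are linked to Lipschitz testing in [DJRT13]. Theorem 4 adapts the coordinate-by-coordinate repair used in that area [JR13]. It also uses an observation of Crandall and Tartar [CT80], and the normalization step of [BCSZ18]. Applied to approximate differential privacy, it is related to the max-information bounds for product distributions in [RRST16].

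Cryptography draws similar distinctions for exposure-resilient functions [CDH+00, DSS01]. Our lower bound combines two ideas from that field: a short key that selects the bits to be XORed [Mau92], and a random committee that separates static from adaptive corruptions [CFGN96]. Guessing the corrupted set at a cost of $1/p$ is also standard there. Guessing alone does not handle an attacker who chooses the *values* of her records.

Our repair thresholds a noisy score, as in propose-test-release [DL09], with truncated Laplace noise [GDGK20]. It uses the minimax theorem in the same way as Nisan's proof of the hard-core lemma [Imp95]. The new ingredients are the score itself and the proof that hidden records barely affect it.

### 1.3 Background on existing definitions

A database $D=(D(1),\dots,D(n))$ has records in a finite set $\mathcal T$ with $|\mathcal T|\ge2$. It is drawn from a product distribution $\theta$, in which every record takes every value with probability at least $\lambda>0$. For an assignment $z$ to some of the records, $\theta(z)$ is its probability. We write $x_S$ for the restriction of a database $x$ to $S$, and $x_{i\to a}$ for $x$ with record $i$ set to $a$. Mechanisms may be randomized, and have a countable output space $\mathcal O$.

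A *view* is a nonempty set $V\subseteq[n]$. It consists of a target, which may be any $i\in V$, and the records known to the attacker. For $a,b\in\mathcal T$ and $z\in\mathcal T^{V\setminus i}$, let
$$\Delta_{V,i,a,b}(z)=\sup_{E\subseteq\mathcal O}\Big(\mathbb P[\mathcal M(D)\in E\mid D_{V\setminus i}=z,D(i)=a]-e^\varepsilon\,\mathbb P[\mathcal M(D)\in E\mid D_{V\setminus i}=z,D(i)=b]\Big).$$
This is the quantity called APK in [DMKB19, Theorem 1]. When the partial knowledge is a set of records, their definitions read as follows.

**Definition 1 (APKDP and PPKDP [DMKB19]).** Let $\mathcal V$ be a family of views. A mechanism is *$(\varepsilon,\delta)$-APKDP on $\mathcal V$* if $\Delta_{V,i,a,b}(z)\le\delta$ for all $V\in\mathcal V$, $i\in V$, $a$, $b$ and $z$. It is *$(\varepsilon,\delta)$-PPKDP on $\mathcal V$* if $\mathbb E_{z\sim\theta}\,\Delta_{V,i,a,b}(z)\le\delta$ for all such $V$, $i$, $a$ and $b$.

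By independence and convexity, both properties pass from a view to its nonempty subsets. APKDP on the view $[n]$ is ordinary differential privacy (DP). Table 1 lists the notation introduced below.

| Notation | Meaning |
|---|---|
| $\mathcal P$, $\mathcal A$ | Families of passive and active views |
| $\mathcal P_m$ | All views of size $n-m$ ($m$ hidden records) |
| $\mathcal A_k$ | All views of size $k+1$ ($k$ chosen records) |
| $p$ | Coverage of $\mathcal A$ by $\mathcal P$ |
| $\mathcal M_u$ | $\mathcal M$, released with probability $u(D)$ |
| $f\ll g$ | $f=o(g)$ as $n\to\infty$ |

*Table 1: Notation.*

## 2 Repairing a mechanism

An assignment to $k$ records has probability at least $\lambda^k$. So $(\varepsilon,\delta)$-PPKDP on $\mathcal P_m$ implies $(\varepsilon,\delta\lambda^{-k})$-APKDP on $\mathcal A_k$ whenever $k+m<n$. A simplified form of the thresholding example of [DMKB19] shows that, for fair bits, this cannot be improved if the mechanism is left unchanged.

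**Example 1.** The records are fair bits, and $\mathcal M$ returns the AND of the first $k+1$. This is $(0,2^{-k})$-PPKDP, even on the view $[n]$. An attacker who sets $k$ of these records to $1$ learns the remaining one. However, $\mathcal M$ agrees with a constant mechanism with probability $1-2^{-k-1}$.

**Definition 2 (Distance and suppression).** The *distance* between two mechanisms is
$$\operatorname{dist}(\mathcal M,\mathcal M')=\mathbb E_{x\sim\theta}\,\mathrm{TV}(\mathcal M(x),\mathcal M'(x)).$$
For $u:\mathcal T^n\to[0,1]$, the *suppression* $\mathcal M_u$ returns $\mathcal M(x)$ with probability $u(x)$, and a new symbol $\bot$ otherwise. Its *rate* is $\mathbb E_\theta[1-u]=\operatorname{dist}(\mathcal M,\mathcal M_u)$.

On data drawn from $\theta$, mechanisms at distance $\eta$ succeed at any task with probabilities that differ by at most $\eta$. Suppression is not post-processing, though, and it can destroy privacy.

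**Example 2.** The XOR of $n$ fair bits is $(0,0)$-APKDP on every view other than $[n]$. Suppress it exactly when $D(2)\oplus\dots\oplus D(n)=1$. Then every released value equals $D(1)$.

So a repair must recognize attacks without using up the randomness that protects the target. The following quantity governs whether this is possible.

**Definition 3 (Coverage).** The *coverage* of $\mathcal A$ by $\mathcal P$ is
$$p=\max_{\sigma}\min_{S\in\mathcal A}\mathbb P_{V\sim\sigma}[S\subseteq V]=\min_{\sigma'}\max_{V\in\mathcal P}\mathbb P_{S\sim\sigma'}[S\subseteq V],$$
where $\sigma$ and $\sigma'$ range over distributions on $\mathcal P$ and $\mathcal A$ respectively.

The two expressions agree by the minimax theorem. For $\mathcal P_m$ and $\mathcal A_k$ with $k+m<n$, uniform distributions are optimal by symmetry, so $p=\prod_{j=0}^{m-1}\big(1-\frac{k+1}{n-j}\big)$. Using $y\le-\ln(1-y)\le y/(1-y)$, we get
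$$\frac{(k+1)m}{n}\le\ln\frac1p\le\frac{(k+1)m}{n-m-k}.\tag{1}$$

## 3 Mechanisms that cannot be repaired

In Example 1, the attack creates an unlikely database. To rule out repairs, we need a family of attacks that together produce exactly the natural distribution. We get one by letting a few records decide which other records are used.

**Theorem 1.** *Let $\mathcal P$ and $\mathcal A$ be families of views on $n$ records, with coverage at most $q$, where $q>0$. Add $A\ge\log_2(3n/q)$ address records to the database and to every view, and let all records be fair bits. There is a deterministic one-bit mechanism $\mathcal M$ such that:*

1. *$\mathcal M$ is $(0,2q)$-PPKDP on the extended family $\mathcal P$;*
2. *every $\mathcal M'$ that is $(\varepsilon',\delta')$-APKDP on the extended family $\mathcal A$ satisfies*
$$\operatorname{dist}(\mathcal M,\mathcal M')\ge\frac{1-\delta'}{1+e^{\varepsilon'}}.$$

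*Proof.* For each address $y\in\{0,1\}^A$, draw $S_y\in\mathcal A$ independently from the optimal $\sigma'$ of Definition 3. Say that $y$ is *exposed* in $V\in\mathcal P$ if $S_y\subseteq V$. This has probability at most $q$. By the Chernoff bound, more than a fraction $2q$ of addresses are exposed in $V$ with probability at most $e^{-q2^A/3}\le e^{-n}$. There are at most $2^n$ views, so we can fix the sets $S_y$ so that this happens for no $V$. Define
$$\mathcal M(D)=\bigoplus_{j\in S_y}D(j),\qquad\text{where } y \text{ is the address in } D.$$

For the first claim, fix all records of an extended view $V$. If the address is not exposed, the output is a fair bit. Otherwise, it is at total variation distance $1/2$ from a fair bit. So for $a\ne b$, the quantity $\Delta_{V,i,a,b}(z)$ is at most the average, over the two values of record $i$, of the indicator that the address is exposed. Averaging over $z$ gives the fraction of exposed addresses, whether or not $i$ is an address record. This is at most $2q$.

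For the second claim, fix an address $y$, a target $i\in S_y$, and the other records of $S_y$. Then $\mathcal M(D)=D(i)\oplus c$ for a constant $c$. Let $\rho_a$ be the conditional probability that $\mathcal M'(D)=\mathcal M(D)$ given $D(i)=a$. Applying APKDP to the two output values gives
$$\rho_0\le e^{\varepsilon'}(1-\rho_1)+\delta',\qquad\rho_1\le e^{\varepsilon'}(1-\rho_0)+\delta'.$$
Hence $1-\frac{\rho_0+\rho_1}{2}\ge\frac{1-\delta'}{1+e^{\varepsilon'}}$. Averaging over the fixed records concludes the proof. ∎

When $\varepsilon'$ and $\delta'$ are small, an actively private mechanism thus predicts this bit hardly better than a coin flip.

## 4 Repair by suppression

We now show that no such example exists when $\delta$ is sufficiently far below $p$. The theorem compares two quantities. The *margin* $R$ is roughly $\ln(p/\delta)$. The *width* $W$ bounds the fluctuations of a score that we will assign to databases.

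**Theorem 2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-PPKDP on $\mathcal P$ with $\delta>0$, and let $p>0$ be the coverage of $\mathcal A$ by $\mathcal P$. Fix $\eta,\beta\in(0,1)$, and set*
$$\Lambda=\ln\frac n\lambda,\qquad R=\ln\frac{\eta\beta\lambda^2p}{3n\delta}.$$
*Assume $R>0$. Let $r=R/W$, where $W$ is given by either of the following.*

- ***(a)** For arbitrary families, $W=2\Lambda+\ln\frac{3}{p\beta}$.*
- ***(b)** For $\mathcal P=\mathcal P_m$ and $\mathcal A=\mathcal A_k$, with $m\ge1$ and $k+m<n$,*
$$W=2\Lambda+4\Lambda\sqrt{(2s+\ell)\ell},\qquad s=\frac{km}{n-k-1},\qquad\ell=\ln\frac{10}\beta.$$

*Let $\gamma=0$ and $\tau=1/r$. Alternatively, if $r\ge2$, let $\gamma>0$ be arbitrary and $\tau=\frac{e^\gamma-1}{2(e^{\gamma r/2}-1)}$. Then $\mathcal M$ has a suppression of rate at most $\eta$ that is $(\varepsilon+\gamma,\delta')$-APKDP on $\mathcal A$, with*
$$\delta'=\tau+3e^{\varepsilon+\gamma}\beta.$$

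*Proof.* We proceed in four steps.

1. We reduce to an attacker whose randomized strategy is known.
2. We score each database by how much more likely this strategy makes it.
3. We show that the target and the hidden records barely affect the score.
4. We suppress the output when the score exceeds a random threshold.

**Step 1: fixing the strategy.** An *attack* is a tuple $\alpha=(S,i,a,b,z,E)$, with $S\in\mathcal A$, $i\in S$, $a,b\in\mathcal T$, $z\in\mathcal T^{S\setminus i}$ and $E\subseteq\mathcal O\cup\{\bot\}$. Its *advantage* against $u$ is
$$\mathbb P[\mathcal M_u(D)\in E\mid D_{S\setminus i}=z,D(i)=a]-e^{\varepsilon+\gamma}\,\mathbb P[\mathcal M_u(D)\in E\mid D_{S\setminus i}=z,D(i)=b].$$
This is affine in $u$. The functions $u$ of rate at most $\eta$ form a compact convex set $U$.

We will show that for each finitely supported distribution $\pi$ on attacks, some $u\in U$ has average advantage at most $\delta'$. By the minimax theorem, for each finite set of attacks there is then one $u\in U$ that holds all of them to advantage $\delta'$. By compactness, one $u\in U$ does so for all attacks, which is the theorem.

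Fix $\pi$. Let $\sigma$ be optimal in Definition 3, taking it uniform in case (b). Consider the following experiment.

- Draw $\alpha=(S,i,a,b,z,E)$ from $\pi$.
- Draw $X$ from $\theta$, conditioned on $X_{S\setminus i}=z$. Set $X^a=X_{i\to a}$ and $X^b=X_{i\to b}$.
- Draw $V$ from $\sigma$, conditioned on $V\supseteq S$. Given $\alpha$, this is independent of $X$.

Let $G=(\alpha,V,X_V)$ and $H=[n]\setminus V$. Given $G$, the records in $H$ are independent and have their original distributions.

**Step 2: the score.** Let $d_\alpha(x)$ be the number of records in $S\setminus i$ on which $x$ disagrees with $z$. In the following sums, $S$ and $z$ are the components of $\alpha$:
$$w(x)=\sum_\alpha\frac{\pi(\alpha)}{\theta(z)}\,e^{-\Lambda d_\alpha(x)},\qquad w_V(x)=\sum_{\alpha:\ S\subseteq V,\ d_\alpha(x)=0}\frac{\pi(\alpha)}{\theta(z)}.$$
The *score* of $x$ is $F(x)=\ln w(x)$. Changing one record changes $F$ by at most $\Lambda$. Also, $w_V\le w$, and $w_V(x)$ depends only on $x_V$. Since $e^{-\Lambda}=\lambda/n$, independence gives
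$$\mathbb E_\theta[w]\le\sum_\alpha\pi(\alpha)\Big(1+\frac{e^{-\Lambda}}{\lambda}\Big)^{|S|-1}\le\Big(1+\frac1n\Big)^n<3.\tag{2}$$

The event $V\supseteq S$ has $\sigma$-probability at least $p$. Summing over $\alpha$, we get for every view $V_0$ and database $x$
$$\mathbb P[V=V_0,\,X=x]\le\frac1p\,\sigma(V_0)\,\theta(x)\,w_{V_0}(x).\tag{3}$$

Let $\Delta_V(x)=\max_{i\in V,\,a,\,b}\Delta_{V,i,a,b}(x_{V\setminus i})$, computed for $\mathcal M$. Since $|\mathcal T|\le1/\lambda$, PPKDP gives $\mathbb E_\theta[\Delta_V]\le n\delta/\lambda^2$ for every $V\in\mathcal P$. Set
$$t_0=\ln\frac3\eta,\qquad t_1=\ln\frac{\beta\lambda^2p}{n\delta},$$
so that $t_1-t_0=R$. By (3),
$$\mathbb E\big[\Delta_V(X)\,\mathbf 1\{w_V(X)\le e^{t_1}\}\big]\le\frac{e^{t_1}}p\cdot\frac{n\delta}{\lambda^2}=\beta.\tag{4}$$

**Step 3: stability of the score.**

**Lemma 1.** *There is a function $h$ of $G$ such that $h\ge\ln w_V(X)$ always, and such that with probability at least $1-\beta$, both $F(X^a)$ and $F(X^b)$ lie in $[h-W,h]$.*

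*Proof in case (a).* Almost surely, $w_V(X)>0$. By (3) and (2), $\mathbb E[w(X)/w_V(X)]\le3/p$. By Markov's inequality, with probability at least $1-\beta$,
$$\ln w_V(X)\le F(X)\le\ln w_V(X)+\ln\frac3{p\beta}.$$
Both $F(X^a)$ and $F(X^b)$ are within $\Lambda$ of $F(X)$. So we can take $h=\ln w_V(X)+\ln\frac3{p\beta}+\Lambda$.

*Proof in case (b).* We use Talagrand's inequality [Tal95, Theorem 4.1.1]. For a nonempty subset $K$ of a finite product space, let
$$d_T(x,K)=\sup_{c\ge0,\ \|c\|_2\le1}\ \min_{x'\in K}\sum_{j:\,x_j\ne x'_j}c_j.$$
The inequality states that under any product distribution, $\mathbb P[K]\cdot\mathbb P[d_T(\cdot,K)\ge t]\le e^{-t^2/4}$ for all $t\ge0$.

For a database $x$, let $\pi_x$ be the distribution on attacks proportional to the summands of $w(x)$. Let $f_j(x)$ be the probability that an attack drawn from $\pi_x$ has $j$ among its $k$ chosen records. Then $0\le f_j(x)\le1$ and $\sum_jf_j(x)=k$. By Jensen's inequality, for every $x'$,
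$$F(x')-F(x)=\ln\mathbb E_{\alpha'\sim\pi_x}\,e^{-\Lambda(d_{\alpha'}(x')-d_{\alpha'}(x))}\ge-\Lambda\sum_{j:\,x_j\ne x'_j}f_j(x).\tag{5}$$

Let $Q=2s+\ell$. Given $H$, call $x$ *regular* if $\sum_{j\in H}f_j(x)\le Q$. Given $\alpha$ and $X$, the set $H$ is a uniform $m$-subset of the $n-k-1$ records outside $S$. So $Y=\sum_{j\in H}f_j(X)$ has conditional mean at most $s$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoe63, Theorem 4]. Together with $e^f\le1+2f$ on $[0,1]$, this gives $\mathbb E[e^Y]\le e^{2s}$. Therefore
$$\mathbb P[X\text{ is not regular}]\le e^{-\ell}.\tag{6}$$

Now condition on $G$, and work in the product space of the records in $H$. Let $\mu$ be a median of $F$, let $\nu$ be the probability of not being regular, and set $\xi=2\Lambda\sqrt{Q\ell}$. For regular $x$, the vector $(f_j(x)/\sqrt Q)_{j\in H}$ has norm at most $1$, because $f_j^2\le f_j$. So by (5), if $x$ is regular and $F\le F(x)-\xi$ throughout $K$, then $d_T(x,K)\ge2\sqrt\ell$. We apply this twice.

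- Take $K=\{F\le\mu\}$, which has probability at least $1/2$. This gives $\mathbb P[F\ge\mu+\xi]\le2e^{-\ell}+\nu$.
- Take $K=\{F\le\mu-\xi\}$, if it is nonempty. When $\nu\le1/4$, the regular points with $F\ge\mu$ have probability at least $1/4$. This gives $\mathbb P[K]\le4e^{-\ell}$.

Hence $\mathbb P[\,|F(X)-\mu|\ge\xi\mid G\,]\le6e^{-\ell}+4\nu$, a bound that is trivial when $\nu>1/4$. By (6), its average over $G$ is at most $10e^{-\ell}=\beta$.

Since $W=2\xi+2\Lambda$, we can take $h=\mu+\xi+\Lambda$. Finally, $F\ge\ln w_V(X)$ for every value of the records in $H$, so $h\ge\mu\ge\ln w_V(X)$. This proves the lemma.

**Step 4: thresholding the score.** Let $Z$ be a random point of $[t_0,t_1]$, with density proportional to $\exp\big(-\frac\gamma W\big|t-\frac{t_0+t_1}2\big|\big)$. Let $\psi(t)=\mathbb P[Z\ge t]$.

The mass within distance $W$ of a given endpoint is at most $\tau$. Between two points of the interval at distance $W$, the density changes by a factor of at most $e^\gamma$. So for every real $t$,
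$$\psi(t-W)\le e^\gamma\psi(t)+\tau,\qquad1-\psi(t)\le e^\gamma\big(1-\psi(t-W)\big)+\tau.\tag{7}$$

Define $u(x)=\psi(F(x))$. It equals $1$ unless $w(x)>3/\eta$. By (2) and Markov's inequality, $u\in U$.

It remains to bound the average advantage. Let $\varphi(x)=\mathbb P[\mathcal M(x)\in E]$ and $\iota=\mathbf 1\{\bot\in E\}$. Let $u^-=\psi(h)$ and $u^+=\psi(h-W)$, which are functions of $G$. Define
$$g(x)=u(x)\varphi(x)+(1-u(x))\,\iota,\qquad g_0(x)=u^-\varphi(x)+(1-u^+)\,\iota.$$
Both take values in $[0,1]$, and the average advantage is $\mathbb E[g(X^a)]-e^{\varepsilon+\gamma}\,\mathbb E[g(X^b)]$.

If $F(x)\in[h-W,h]$, then $u^-\le u(x)\le u^+$, and
$$g_0(x)\le g(x)\le e^\gamma g_0(x)+\tau.$$
The first inequality is immediate. For the second, note that $g(x)\le u^+\varphi(x)$ if $\iota=0$, and $g(x)\le u^-\varphi(x)+1-u^-$ if $\iota=1$. Then apply (7) at $t=h$. By Lemma 1,
$$\mathbb E[g(X^a)]\le e^\gamma\,\mathbb E[g_0(X^a)]+\tau+\beta,\qquad\mathbb E[g(X^b)]\ge\mathbb E[g_0(X^b)]-\beta.$$

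Given $G$, the numbers $u^\pm$ are constants, and the hidden records have their original distribution. So
$$\mathbb E\big[g_0(X^a)-e^\varepsilon g_0(X^b)\mid G\big]\le u^-\Delta_V(X).$$
If $u^->0$, then $h<t_1$, and so $w_V(X)\le e^{t_1}$. By (4), $\mathbb E[u^-\Delta_V(X)]\le\beta$. The average advantage is therefore at most
$$e^\gamma\beta+\tau+\beta+e^{\varepsilon+\gamma}\beta\le\delta'.\qquad∎$$

For arbitrary families, take $\eta=\beta=1/n$ in case (a), with $\varepsilon$ constant. Then $\delta'\to0$ whenever $\ln\frac{n}{\lambda p}\ll\ln\frac1\delta$. Adding address records to every view does not change the coverage, so Theorem 1 shows that the dependence on $p$ is needed.

**Remark.** The repaired mechanism keeps a passive guarantee on $\mathcal P$. Conditioned on the target's value, suppression has probability at most $\eta/\lambda$. So $\mathcal M_u$ is $(\varepsilon,\delta+(1+e^\varepsilon)\eta/\lambda)$-PPKDP on $\mathcal P$.

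## 5 Applications

### 5.1 The number of chosen records

In case (b), the width grows with the square root of $\ln(1/p)$. A margin that is any constant fraction of $\ln(1/\delta)$ is then enough, and the two bounds meet.

**Theorem 3.** *Fix $\varepsilon\ge0$, $\gamma>0$ and $c\in(0,1)$. Let $L=\ln(1/\delta)$, and assume $\ln^2n\ll L\ll m\ll n$. Set $\zeta=(L/\ln^2n)^{1/3}$, which tends to infinity. The following hold for large $n$.*

1. *Let $k\le(1-c)\,nL/m$ and $\lambda\ge n^{-O(1)}$. Every mechanism that is $(\varepsilon,\delta)$-PPKDP on $\mathcal P_m$ has a suppression that is $(\varepsilon,O(1/\zeta))$-APKDP on $\mathcal A_k$. It also has one that is $(\varepsilon+\gamma,e^{-\Omega(\zeta)})$-APKDP on $\mathcal A_k$. Both have rate at most $\delta^{c/2}$.*
2. *Let $(1+c)\,nL/m\le k<n$. There is a deterministic one-bit mechanism on $n$ fair bits that is $(0,\delta)$-PPKDP on $\mathcal P_m$, and that is at distance at least $(1-\delta')/(1+e^{\varepsilon'})$ from every mechanism that is $(\varepsilon',\delta')$-APKDP on $\mathcal A_k$.*

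*Proof.* For the first part, note that $k\ll n$. By (1), $\ln(1/p)\le(1-c+o(1))L$. Also, $s\le L$ for large $n$. Apply Theorem 2(b) with $\eta=\delta^{c/2}$ and $\beta=e^{-\zeta}$. Then
$$R\ge(c/2-o(1))L,\qquad W=O\big(\ln n\,\sqrt{L\zeta}\big).$$
Since $\sqrt L/\ln n=\zeta^{3/2}$, we get $r=\Omega(\zeta)$. The two choices of $\tau$ give the two guarantees.

For the second part, privacy passes to smaller views, so we may assume $k=\lceil(1+c)nL/m\rceil$. Reserve $A=\lceil\log_2(6n/\delta)\rceil$ of the $n$ records as the address. As $A=O(L)$, we have $A\ll m$ and $A\ll k$.

On the other $n-A$ records, consider $\mathcal P_{m-A}$ and $\mathcal A_{k-A}$. By (1), their coverage is at most $e^{-(1+c-o(1))L}\le\delta/2$. Apply Theorem 1 with $q=\delta/2$.

A view in the original $\mathcal P_m$ has at most $n-m$ non-address records, so it lies inside an extended passive view. Each extended active view has size $k+1$, so it belongs to the original $\mathcal A_k$. Both claims follow. ∎

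When $L\gg\ln^5n$, the bound $e^{-\Omega(\zeta)}$ is $n^{-\omega(1)}$. So just below the threshold, a repair of negligible rate achieves negligible $\delta'$. Just above it, any repair of our example at distance $o(1)$ has $\delta'=1-o(1)$, for every constant $\varepsilon'$.

### 5.2 Limits of suppression

Theorem 2 gives a vanishing $\delta'$ at constant $\gamma$ only when $\delta$ is superpolynomially small. For suppression, this restriction is necessary.

**Proposition 1.** *Let $n=tN$, where $N\ge3$ and $N+1$ is a power of two. There is a mechanism on $n$ fair bits that is $(0,2(N+1)^{-t})$-PPKDP on the view $[n]$, and whose $(\gamma,\delta')$-DP suppressions of rate $\eta$ all satisfy*
$$\eta+(t+1)\delta'\ge e^{-\gamma t}.$$

*Proof.* Let $C$ be the product of $t$ Hamming codes of length $N$. It has density $(N+1)^{-t}$, no two of its words are neighbors, and every database is within Hamming distance $t$ of it. Let $\mathcal M(x)=\mathbf 1\{x\in C\}$. The target affects the output only if one of its two values completes a codeword, which gives the passive guarantee.

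A neighbor of a codeword never produces the output $1$. So on a codeword, the suppression returns $\bot$ with probability at least $1-\delta'$. Applying DP along a path of length at most $t$, we get $1-\delta'\le e^{\gamma t}(1-u(x)+t\delta')$ for every $x$. Averaging over $x$ gives the claim. ∎

For constant $t$, we have $\delta=\Theta(n^{-t})$, and $\eta$ and $\delta'$ cannot both vanish.

### 5.3 Passive attackers with full knowledge

When no records are hidden, a repair that changes outputs avoids this obstacle, and even achieves pure DP.

**Theorem 4.** *If $\mathcal M$ is $(\varepsilon,\delta)$-PPKDP on the view $[n]$, then there is a $(2\varepsilon,0)$-DP mechanism $\mathcal M'$ with $\operatorname{dist}(\mathcal M,\mathcal M')\le n\delta/\lambda$.*

*Proof.* We first repair a function $g:\mathcal T\to[0,\infty)$ of a single record. The function
$$c\mapsto\mathbb E(c-g)_+-\mathbb E(g-e^\varepsilon c)_+$$
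is continuous, nondecreasing, nonpositive at $0$, and unbounded. Let $c\ge0$ be its smallest zero, and let $Tg$ be $g$ clipped to $[c,e^\varepsilon c]$.

The map $T$ preserves means and commutes with multiplication by positive constants. It also preserves order, since increasing $g$ can only increase $c$. As in [CT80], this implies
$$\mathbb E(Tg-e^\varepsilon Tg')_+\le\mathbb E\big[T\max(g,e^\varepsilon g')-T(e^\varepsilon g')\big]=\mathbb E(g-e^\varepsilon g')_+.\tag{8}$$

Let $v=\mathbb E(c-g)_+=\mathbb E(g-e^\varepsilon c)_+$, so that $\mathbb E|Tg-g|=2v$. If $v>0$, the sets $\{g>e^\varepsilon c\}$ and $\{g<c\}$ both have probability at least $\lambda$. For $a$ in the first and $b$ in the second, write $g(a)-e^\varepsilon g(b)=(g(a)-e^\varepsilon c)+e^\varepsilon(c-g(b))$. For independent $a$ and $b$, this gives
$$\mathbb E_{a,b}\big(g(a)-e^\varepsilon g(b)\big)_+\ge2\lambda v=\lambda\,\mathbb E|Tg-g|.\tag{9}$$

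Now let $g:\mathcal T^n\to[0,\infty)$. Let $T_i$ apply $T$ along record $i$, separately for each value of the other records. Define
$$\Phi_j(g)=\mathbb E\big(g(x)-e^\varepsilon g(x_{j\to b})\big)_+,$$
where $x\sim\theta$ and $b$ is a fresh sample of record $j$. Then:

- $\Phi_i(T_ig)=0$, by construction;
- $\Phi_j(T_ig)\le\Phi_j(g)$ for $j\ne i$, by (8);
- $\mathbb E|T_ig-g|\le\Phi_i(g)/\lambda$, by (9).

So $\tilde g=T_n\cdots T_1g$ has $\Phi_j(\tilde g)=0$ for all $j$. That is, it changes by a factor of at most $e^\varepsilon$ between neighboring databases. Moreover, $\mathbb E|\tilde g-g|\le\sum_j\Phi_j(g)/\lambda$.

Apply this to $g_o(x)=\mathbb P[\mathcal M(x)=o]$ for every output $o$. PPKDP gives $\sum_o\Phi_j(g_o)\le\delta$, so $\sum_o\mathbb E|\tilde g_o-g_o|\le n\delta/\lambda$.

The sum $Z=\sum_o\tilde g_o$ has mean $1$ and changes by a factor of at most $e^\varepsilon$ between neighbors, so it is finite and positive. Let $\mathcal M'(x)$ return $o$ with probability $\tilde g_o(x)/Z(x)$. This mechanism is $(2\varepsilon,0)$-DP, and
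$$\mathrm{TV}(\mathcal M(x),\mathcal M'(x))\le\tfrac12\sum_o|g_o(x)-\tilde g_o(x)|+\tfrac12|Z(x)-1|\le\sum_o|g_o(x)-\tilde g_o(x)|.$$
Averaging over $x$ concludes the proof. ∎

**Remark.** For fair bits, constant $\varepsilon$ and $\delta\le1/n$, the order $n\delta$ is optimal. Let $\mathcal M$ publish each record independently with probability $\delta$. The first published value is correct with probability $1-(1-\delta)^n$, and is never wrong. Under an $(\varepsilon',0)$-DP mechanism, it is correct at most $e^{\varepsilon'}$ times as often as it is wrong. So the distance is at least $(1-(1-\delta)^n)/(1+e^{\varepsilon'})$.

## 6 Conclusion

For independent records in the range of Theorem 3, passive privacy with $m$ hidden records can be turned into active privacy against almost $(n/m)\ln(1/\delta)$ chosen records. In general, it cannot be turned into more.

The repair is tailored to one distribution, and finding it may take exponential time. It protects against an active attacker who knows only the records she chooses. We have not determined the best $\delta'$ below the threshold. For arbitrary families of views, we do not know whether the transition at $\delta\approx p$ is as sharp as it is for $\mathcal P_m$ and $\mathcal A_k$.
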